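\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,tikz}

\newcommand{\opB}{\mathbf{B}}
\newcommand{\opC}{\mathbf{C}}
\newcommand{\opJ}{\mathbf{J}}
\newcommand{\opM}{\mathbf{M}}
\newcommand{\opS}{\mathbf{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Ordering of Slack and Margin Rescaling
among Convex Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Slack and margin rescaling turn a loss on sets into a convex function on the
unit cube. For supermodular losses, Blaschko determined their place in a
partial order of convex extensions: each is the best member of a natural
family, neither dominates the other, and both can be improved using modular
bounds. We give a short, self-contained proof of the whole order. The
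dominations between the explicit extensions are comparisons of slopes. Each
optimality statement follows by applying a competing operator to one test
function per set. All three incomparabilities are witnessed by one function on
three elements, evaluated at two points.
\end{abstract}

\section{Introduction}

A structured output SVM \cite{TJHA} is trained by minimizing a convex surrogate
of a discrete loss, usually obtained by slack or margin rescaling. When the
loss is a set function, these surrogates give convex extensions of it, and one
may ask which extension is the tighter. The main result of Blaschko \cite{Bla}
answers this question with the partial order in Figure~\ref{fig:order}.

In this work we prove every relation in that figure, for arbitrary finite base
sets. The only earlier proof we know is that of \cite{Bla}, and we simplify it
in three ways. First, we describe each extension by two slopes. Each domination
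is then an inequality between increments of the loss, with no expansion of
differences, no rescaling of the loss, and no induction to find the best scale.
Second, the optimality proofs of \cite{Bla} derive constraints at the vertices
of the cube from the class of all losses, and then describe their lower hull.
We instead apply the competing operator to one test function per set and use
Jensen's inequality. Third, one small table replaces three separate treatments
of incomparability, of which one was a citation and one a numerical check. Two
points at which \cite{Bla} needs care are recorded in
Remarks~\ref{rem:shift} and~\ref{rem:example}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,lab/.style={font=\scriptsize}]
\node (c)  at (0,0)      {$\opC$};
\node (j1) at (2,1.1)    {$\opJ_1$};
\node (j2) at (2,-1.1)   {$\opJ_2$};
\node[draw] (m) at (5,1.1) {$\opM_\gamma$};
\node (s)  at (5,-1.1)   {$\opS$};
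\node (sp) at (6.8,-1.1) {$\opS_+$};
\node (ad) at (9.8,1.1)  {additive family};
\node (mu) at (9.8,-1.1) {multiplicative family};
\draw[->] (c)  -- node[lab,above] {\ref{prop:closure}} (j1);
\draw[->] (c)  -- node[lab,below] {\ref{prop:closure}} (j2);
\draw[->] (j1) -- node[lab,above] {\ref{prop:margin}} (m);
\draw[->] (j2) -- node[lab,below,pos=.25] {\ref{prop:margin}} (m);
\draw[->] (j2) -- node[lab,below] {\ref{prop:slack}} (s);
\draw[->] (s)  -- node[lab,below] {\ref{prop:slack}} (sp);
\draw[->] (sp) -- node[lab,below] {\ref{prop:mult}} (mu);
\draw[->] (m)  -- node[lab,above] {\ref{prop:add}} (ad);
\draw[dashed] (j1) -- node[lab,left] {\ref{prop:inc}} (j2);
\draw[dashed] (j1) -- node[lab,above,pos=.25] {\ref{prop:inc}} (s);
\draw[dashed] (m)  -- node[lab,right] {\ref{prop:inc}} (s);
\end{tikzpicture}
\caption{The order of \cite[Figure~1]{Bla}. Each edge carries the number of the
proposition below that states and proves it. Arrows point from an extension to
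one it dominates, and dashed edges join incomparable extensions. Evaluating
$\opM_\gamma$ is a supermodular maximization and takes polynomial time
(Proposition~\ref{prop:margin}). The maximizations defining $\opJ_1$, $\opJ_2$,
$\opS$ and $\opS_+$ need not be supermodular (Proposition~\ref{prop:inc}).}
\label{fig:order}
\end{figure}

The tools we use are classical. The inequalities behind $\opJ_1$ and $\opJ_2$
go back to Nemhauser, Wolsey and Fisher \cite{NWF}, and were used as modular
bounds in \cite{JB,IB12}. Their description by slopes, and the principle that
weakening the slopes preserves a bound, appear in the work of Iyer and Bilmes on
supergradients \cite{IB20}. Comparing two maxima term by term is the method of
\cite{Bla}, and the conditions under which the two rescalings are extensions are
due to Yu and Blaschko \cite{YB}. The rounding in Proposition~\ref{prop:mult}
is systematic sampling \cite{Madow}. It attains Fr\'echet's bound on the
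probability of an intersection \cite{Frechet}, which is also the convex envelope
of a multilinear monomial \cite{Crama}. We prove what we need of all these
facts. The only result taken from the literature is that submodular functions
can be minimized in polynomial time. Section~\ref{sec:prelim} sets up roundings
and slopes, and Section~\ref{sec:main} establishes the order.

\section{Mathematical Preliminaries}\label{sec:prelim}

Throughout, $V$ is a finite set, $x$ ranges over $[0,1]^V$, and set functions
$\ell:\mathcal{P}(V)\to\mathbb{R}$ satisfy $\ell(\emptyset)=0$. We write
$\one_A$ for the indicator vector of $A$, use Iverson brackets $[\,\cdot\,]$,
and put
\[
d_A(x)=\sum_{i\in A}(1-x_i),\qquad\text{so that}\quad
d_A(\one_B)=|A\setminus B|.
\]

\begin{definition}[Increments]
Let $\partial_i\ell(A)=\ell(A\cup\{i\})-\ell(A\setminus\{i\})$. The function
$\ell$ is increasing if all its increments are non-negative, and supermodular
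if $\partial_i\ell(A)\le\partial_i\ell(B)$ for all $i$ and all $A\subseteq B$.
The supermodular functions form the class $\cG$, and the non-negative ones among
them form $\cG_+$.
\end{definition}

For $g\in\cG$ we always write
\[
m_i=g(\{i\}),\qquad m(A)=\sum_{i\in A}m_i,\qquad f=g-m.
\]
Since $m_i=\partial_i g(\emptyset)$, supermodularity gives
\begin{equation}\label{eq:incr}
m_i\le\partial_i g(A)\le\partial_i g(V).
\end{equation}
Thus $f$ is supermodular and increasing, hence non-negative. If $g\in\cG_+$,
then all $m_i\ge0$, and $g$ is increasing as well.

\begin{definition}[Extension and domination]
A convex extension of $\ell$ is a continuous convex function $\varphi$ on
$[0,1]^V$ with $\varphi(\one_B)=\ell(B)$ for all $B$. For operators
$\mathbf{F},\mathbf{G}$ and a class $\mathcal{A}$ of set functions,
$\mathbf{F}\le_{\mathcal{A}}\mathbf{G}$ means that
$\mathbf{F}\ell(x)\le\mathbf{G}\ell(x)$ for all $\ell\in\mathcal{A}$ and all $x$.
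\end{definition}

\begin{definition}[Convex closure]
A rounding of $x$ is a random set $R\subseteq V$ with $\Pr(i\in R)=x_i$ for all
$i$. The convex closure $\opC\ell(x)$ is the minimum of $\E\,\ell(R)$ over the
roundings of $x$.
\end{definition}

\begin{proposition}\label{prop:closure}
If $\varphi$ is convex and $\varphi(\one_B)\le\ell(B)$ for all $B$, then
$\varphi(x)\le\E\,\ell(R)$ for every rounding $R$ of $x$. In particular, $\opC$
dominates every convex extension.
\end{proposition}
\begin{proof}
By Jensen's inequality,
$\varphi(x)=\varphi(\E\,\one_R)\le\E\,\varphi(\one_R)\le\E\,\ell(R)$.
\qed\end{proof}

\begin{definition}[Slopes]
A function $\Phi$ has slopes $(a_i,b_i)$ over $\ell$ if
\[
\Phi(x)=\max_{A\subseteq V}P_A(x),\qquad
P_A(x)=\ell(A)-\sum_{i\in A}a_i(1-x_i)+\sum_{i\notin A}b_ix_i ,
\]
where the numbers $a_i$ ($i\in A$) and $b_i$ ($i\notin A$) may depend on $A$.
\end{definition}

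Such a $\Phi$ is continuous and convex, and
$\Phi(\one_B)\ge P_B(\one_B)=\ell(B)$. It is therefore an extension exactly when
$P_A(\one_B)\le\ell(B)$ for all $A$ and $B$.

\begin{lemma}\label{lem:slopes}
Raising the $a_i$ and lowering the $b_i$ can only lower $\Phi$. If $\Phi$ was an
extension, it remains one.
\end{lemma}
\begin{proof}
Since $1-x_i\ge0$ and $x_i\ge0$, no $P_A(x)$ increases.
\qed\end{proof}

\begin{definition}[Extensions from modular bounds \cite{Bla}]
For $g\in\cG$, the functions $\opJ_1g$ and $\opJ_2g$ are given by the following
slopes over $g$:
\[
\opJ_1g:\ \bigl(\partial_ig(V),\,\partial_ig(A)\bigr),\qquad\qquad
\opJ_2g:\ \bigl(\partial_ig(A),\,m_i\bigr).
\]
\end{definition}

\begin{lemma}[\cite{NWF}]\label{lem:J}
$\opJ_1g$ and $\opJ_2g$ are convex extensions of $g$.
\end{lemma}
\begin{proof}
Pass from $A$ to $B$ one element at a time. If we first add $B\setminus A$ and
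then delete $A\setminus B$, each addition gains at least $\partial_ig(A)$ and
each deletion loses at most $\partial_ig(V)$. If we delete first, each deletion
loses at most $\partial_ig(A)$ and each addition gains at least $m_i$. Summing
gives $g(B)\ge P_A(\one_B)$ for $\opJ_1$ and for $\opJ_2$, respectively.
\qed\end{proof}

\section{Slack and margin rescaling}\label{sec:main}

Both rescalings are defined first for increasing functions. For $g\in\cG$, they
are applied to $f$ and the linear function $\langle m,x\rangle$ is added back.
This addition turns slopes $(a_i,b_i)$ over $f$ into slopes
$(m_i+a_i,\,m_i+b_i)$ over $g$, because
$\langle m,x\rangle=m(A)-\sum_{i\in A}m_i(1-x_i)+\sum_{i\notin A}m_ix_i$.

\subsection{Slack rescaling}

\begin{definition}[Slack rescaling \cite{TJHA,YB,Bla}]
For increasing $\ell$ and for $g\in\cG$,
\[
\opS_+\ell(x)=\max_{A\subseteq V}\ell(A)\bigl(1-d_A(x)\bigr),\qquad
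\opS g(x)=\langle m,x\rangle+\opS_+f(x).
\]
\end{definition}

So $\opS_+\ell$ has slopes $(\ell(A),0)$ and $\opS g$ has slopes
$(m_i+f(A),\,m_i)$. The term $\ell(A)(1-|A\setminus B|)$ equals
$\ell(A)\le\ell(B)$ if $A\subseteq B$, and is at most $0\le\ell(B)$ otherwise.
Hence $\opS_+\ell$, and with it $\opS g$, is a convex extension.

\begin{proposition}\label{prop:slack}
$\opJ_2\ge_{\cG}\opS$ and $\opS\ge_{\cG_+}\opS_+$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:slopes}. For $i\in A$ we have
$\partial_ig(A)=m_i+f(A)-f(A\setminus\{i\})\le m_i+f(A)$, which gives the first
claim. If $g\in\cG_+$, then all $m_j\ge0$, so
$m_i+f(A)\le m(A)+f(A)=g(A)$ for $i\in A$. These two inequalities give the
second claim.
\qed\end{proof}

The \emph{multiplicative family} consists of the operators
\begin{equation}\label{eq:mult}
\opB\ell(x)=\max_{A\subseteq V}\ell(A)\,h(x,A),
\end{equation}
with $h$ independent of $\ell$, that yield a convex extension of every
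$\ell\in\cG_+$. It contains $\opS_+$, and every other operator of this form that
yields convex extensions of all increasing functions.

\begin{proposition}\label{prop:mult}
Every $\opB$ in the multiplicative family satisfies $\opB\ell\le\opS_+\ell$ for
all increasing $\ell$.
\end{proposition}
\begin{proof}
Fix $x$ and $A\ne\emptyset$. The test function $u(B)=[A\subseteq B]$ lies in
$\cG_+$, since $\partial_iu(B)=[i\in A]\,[A\setminus\{i\}\subseteq B]$ is
non-decreasing in $B$. Around a circle of circumference $1$, lay arcs of lengths
$1-x_i$ end to end, starting with those for $i\in A$. Let $R$ be the set of
$i\in V$ whose arc misses a uniformly random point. Then $R$ is a rounding of
$x$, and the arcs for $A$ cover length $\min\{1,d_A(x)\}$. As $u(A)=1$,
Proposition~\ref{prop:closure} gives
\[
h(x,A)\le\opB u(x)\le\Pr(A\subseteq R)=\max\{0,\,1-d_A(x)\}.
\]
Multiply by $\ell(A)\ge0$. Since $\opS_+\ell(x)\ge0$, we obtain
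$\ell(A)h(x,A)\le\opS_+\ell(x)$. This also holds for $A=\emptyset$, where the
left side is $0$.
\qed\end{proof}

\subsection{Margin rescaling}

\begin{definition}[Margin rescaling \cite{TJHA,YB,Bla}]
For $\gamma>0$, increasing $\ell$ and $g\in\cG$,
\[
\opM^+_\gamma\ell(x)=\max_{A\subseteq V}\bigl(\ell(A)-d_A(x)/\gamma\bigr),\qquad
\opM_\gamma g(x)=\langle m,x\rangle+\opM^+_\gamma f(x).
\]
The scale $\gamma$ is admissible for $\ell$ if no increment of $\ell$ exceeds
$1/\gamma$.
\end{definition}

So $\opM^+_\gamma\ell$ has slopes $(1/\gamma,0)$ and $\opM_\gamma g$ has slopes
$(m_i+1/\gamma,\,m_i)$. The former is an extension exactly when
$\ell(A)-|A\setminus B|/\gamma\le\ell(B)$ for all $A,B$, which is the scaling
constraint of \cite{Bla}. This is equivalent to admissibility. Indeed,
admissibility is the case $B=A\setminus\{i\}$, and conversely it bounds the left
side by $\ell(A\cap B)\le\ell(B)$.

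Both functions are non-decreasing in $\gamma$. By supermodularity, the largest
scale admissible for $f$ is
\begin{equation}\label{eq:gamma}
\gamma=1\big/\max_{i\in V}\partial_if(V),
\end{equation}
and this is the scale meant in Figure~\ref{fig:order}. (If the denominator is
$0$, then $f=0$ and $\opM_\gamma g(x)=\langle m,x\rangle$ at every scale, so we
take $\gamma=1$.)

\begin{proposition}\label{prop:margin}
Let $g\in\cG$ and let $\gamma$ be admissible for $f$. Then
$\opJ_1g\ge\opM_\gamma g$ and $\opJ_2g\ge\opM_\gamma g$. Given a value oracle for
$g$, the scale \eqref{eq:gamma} and the value $\opM_\gamma g(x)$ can be computed
in polynomial time.
\end{proposition}
\begin{proof}
By \eqref{eq:incr} and admissibility,
$m_i\le\partial_ig(A)\le\partial_ig(V)\le m_i+1/\gamma$, so
Lemma~\ref{lem:slopes} gives both dominations. The vector $m$ and the scale
\eqref{eq:gamma} require $2|V|+1$ values of $g$. It remains to minimize
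$A\mapsto d_A(x)/\gamma-f(A)$. This function is submodular (its negative is
supermodular), and a submodular function given by a value oracle can be
minimized in strongly polynomial time \cite{Schrijver}.
\qed\end{proof}

The \emph{additive family} at scale $\gamma$ consists of the operators
\begin{equation}\label{eq:add}
\opB\ell(x)=\frac1\gamma\max_{A\subseteq V}\bigl(\gamma\ell(A)+h(x,A)\bigr),
\end{equation}
with $h$ independent of $\ell$, that yield a convex extension of every
increasing $\ell$ for which $\gamma$ is admissible. It contains $\opM^+_\gamma$.

\begin{proposition}\label{prop:add}
Every $\opB$ in the additive family at scale $\gamma$ satisfies
$\opB\ell\le\opM^+_\gamma\ell$ for all increasing $\ell$. In particular,
$\langle m,x\rangle+\opB f(x)\le\opM_\gamma g(x)$ for all $g\in\cG$.
\end{proposition}
\begin{proof}
Fix $x$ and $A$. The test function $u(B)=|A\cap B|/\gamma$ is increasing, and
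$\gamma$ is admissible for it. For any rounding $R$ of $x$,
Proposition~\ref{prop:closure} gives
\[
|A|+h(x,A)\le\gamma\,\opB u(x)\le\E\,|A\cap R|=|A|-d_A(x).
\]
Substitute $h(x,A)\le-d_A(x)$ into \eqref{eq:add}.
\qed\end{proof}

By monotonicity in $\gamma$, margin rescaling at the largest admissible scale
dominates the additive families at all admissible scales.

\begin{remark}\label{rem:shift}
Proposition~\ref{prop:add} splits off the modular part $m$ on both sides or on
neither. This convention is implicit in \cite[Proposition~15]{Bla}, whose proof
treats the second case, and it cannot be dropped. On $V=\{1,2,3\}$, let
$g(B)=[1,2\in B]+[1,3\in B]+[3\in B]$. The largest admissible scale is
$\gamma=1/2$ for both $g$ and $f$, yet at $x=(1,1,\frac12)$ we have
$\opM^+_\gamma g(x)=2>\frac32=\opM_\gamma g(x)$.
\end{remark}

One example now settles all the negative statements in Figure~\ref{fig:order}.

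\begin{proposition}\label{prop:inc}
In each of the pairs $(\opJ_1,\opJ_2)$, $(\opJ_1,\opS)$ and $(\opM_\gamma,\opS)$,
with $\gamma$ as in \eqref{eq:gamma}, neither operator dominates the other on
$\cG$, or even on $\cG_+$. For each of $\opJ_1$, $\opJ_2$, $\opS$ and $\opS_+$,
the objective $A\mapsto P_A(x)$ fails to be supermodular for some $g\in\cG_+$
and some $x$.
\end{proposition}
\begin{proof}
Let $V=\{1,2,3\}$ and $g(A)=\binom{|A|}{2}$. Then
$\partial_ig(A)=|A\setminus\{i\}|$, so $g\in\cG_+$, $m=0$, $\opS g=\opS_+g$ and
$\gamma=1/2$. With $s=x_1+x_2+x_3$, the table lists all the functions $P_A(x)$,
followed by their maxima at $p=(\frac23,\frac23,0)$ and $q=(1,\frac25,\frac25)$.
\begin{center}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lcccccc}
\toprule
 & $A=\emptyset$ & $A=\{i\}$ & $A=\{i,j\}$ & $A=V$ & at $p$ & at $q$\\
\midrule
$\opJ_1$      & $0$ & $s+x_i-2$ & $2s-3$         & $2s-3$ & $0$   & $4/5$\\
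$\opM_\gamma$ & $0$ & $2x_i-2$  & $2(x_i+x_j)-3$ & $2s-3$ & $0$   & $3/5$\\
$\opJ_2$      & $0$ & $0$       & $x_i+x_j-1$    & $2s-3$ & $1/3$ & $3/5$\\
$\opS$        & $0$ & $0$       & $x_i+x_j-1$    & $3s-6$ & $1/3$ & $2/5$\\
\bottomrule
\end{tabular}
\end{center}
In each of the three pairs, the first member is strictly smaller at $p$ and
strictly larger at $q$.

A supermodular objective would satisfy
$P_\emptyset+P_{\{1,2\}}\ge P_{\{1\}}+P_{\{2\}}$. This reads $3\ge4$ for $\opJ_1$
at $x=(1,1,1)$, and $-1\ge0$ for $\opJ_2$, $\opS$ and $\opS_+$ at $x=(0,0,0)$.
\qed\end{proof}

\begin{remark}\label{rem:example}
The proof of $\opJ_1\not\ge_{\cG}\opS$ in \cite[Proposition~10]{Bla} compares
individual terms for $g(A)=[A=V]$. That does not separate the maxima: for
$|V|\ge2$, the terms $A=\emptyset$ and $A=V$ already give
$\opJ_1g\ge\max\{0,1-d_V\}=\opS g$. The point $p$ shows that the statement itself
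is correct.
\end{remark}

\section{Discussion and Conclusions}

Propositions~\ref{prop:closure}--\ref{prop:inc} establish all of
Figure~\ref{fig:order}, and the slopes explain its shape. For removing $i$ from
$A$, the extension $\opJ_2$ charges the true increment $m_i+\partial_if(A)$.
Slack rescaling overestimates $\partial_if(A)$ by the whole value $f(A)$, and
margin rescaling overestimates it by the largest increment of $f$. Either
estimate can be the better one. Each is exact on a test function, $[A\subseteq B]$
for the first and $|A\cap B|/\gamma$ for the second. On these functions
$\opS_+$ and $\opM^+_\gamma$, respectively, attain the convex closure, which
leaves no room for a better choice of $h$. The argument also shows that the
convexity of $h(\cdot,A)$, assumed in \cite{Bla}, is not needed in
\eqref{eq:mult} or \eqref{eq:add}: it is enough that the resulting extensions
are convex.

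\end{document}
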